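# A SWAP-AND-MIX PROOF OF WEAK SUBMODULARITY FOR WASSERSTEIN BARYCENTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rankings can be fused by computing an entropic Wasserstein barycenter supported on a few documents. Anonymous (2027) justify choosing this support greedily by showing that the optimal value is monotone and weakly submodular, with ratio $\exp(-2\delta/(\lambda+\tau))$. Here $\delta$ is the oscillation of the cost and $\lambda,\tau$ are the entropic regularizers. Their proof goes through transport duality and optimality conditions. We give a short exchange proof with the same ratio. We swap one item between independent samples of two optimal solutions, and then take one mixture. Apart from additivity for independent variables, the proof needs only subadditivity of entropy and concavity of $-x\ln x$.

## 1 INTRODUCTION

A Wasserstein barycenter averages probability distributions according to a ground cost (Agueh et al., 2011; Cuturi et al., 2014; Chizat, 2025). Anonymous (2027), hereafter *the source paper*, use it for rank fusion. Each ranker supplies a distribution over a corpus, and a set $S$ of documents receives a score $F(S)$ from the best barycenter supported in $S$. This is the restricted-support Wasserstein barycenter (RSWB) problem. The main theorem of that paper, its Theorem 5, bounds the submodularity ratio of $F$ (Das et al., 2011) and underlies its greedy guarantee.

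**Prior work and the challenge** All rankers must share one barycenter, so the transport problems are coupled and $F$ need not be submodular. The only earlier proof of the theorem that we know is in Appendix D.1 of the source paper. It has four stages:

1. The objective is split into an entropy and a convex, Lipschitz remainder, using a maximal coupling and data processing. The minimizer is shown to be strictly positive (Lemma 17 there).
2. Optimal dual potentials and first-order conditions give an affine minorant and a Gibbs formula for the minimizer (Lemma 18).
3. Single-item gains are bounded below, and joint gains above, by explicit logarithms. The upper bound needs a limiting argument when $\lambda=0$.
4. The quotient of these logarithms is estimated.

### 1.1 OUR CONTRIBUTIONS

**A direct comparison of marginal gains** We compare two gains without estimating either one. From optimal solutions on $L$ and $T\cup\{e\}$, where $L\subseteq T$, we build feasible solutions on $L\cup\{e\}$ and $T$. This replaces all four stages. The only fact we need about optimal solutions is that they exist, and the same argument covers $\lambda=0$ or $\tau=0$.

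**An explanation of the ratio** Swapping a unit of mass costs at most $2\delta$. Mixing it in with weight $\gamma$ earns entropy worth $(\lambda+\tau)\ln(1/\gamma)$ per unit. The ratio in the theorem is the value of $\gamma$ at which these amounts are equal.

## 2 PRELIMINARIES

**Notations** The corpus is $D=\{1,\dots,N\}$, and $\Delta_S$ is the set of distributions on $D$ supported in $S$. The query is fixed and omitted. We are given $\mu_1,\dots,\mu_B\in\Delta_D$, positive weights $\beta_r$ summing to one, and any cost matrix $C\in\mathbb R^{N\times N}$. The regularizers $\lambda,\tau\ge0$ satisfy $\lambda+\tau>0$, as needed to define the ratio. Put
$$\delta:=\max_{i,j}C[i,j]-\min_{i,j}C[i,j],\qquad \gamma:=\exp\Big(-\frac{2\delta}{\lambda+\tau}\Big)\in(0,1].$$
We write $H$ for the Shannon entropy of a distribution or random variable, with $0\ln0=0$. Recall that $H(U,V)\le H(U)+H(V)$, with equality for independent $U,V$ (Cover et al., 2006, Chapter 2).

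**Definition 1** (Entropic optimal transport)**.** For $\nu,\mu\in\Delta_D$, let
$$\mathcal W(\nu,\mu):=\min_\pi\ \sum_{i,j}C[i,j]\,\pi[i,j]+\lambda\sum_{i,j}\pi[i,j]\big(\ln\pi[i,j]-1\big),\tag{1}$$
where $\pi$ ranges over distributions on $D\times D$ with first marginal $\nu$ and second marginal $\mu$.

**Definition 2** (RSWB set function)**.** For nonempty $S\subseteq D$, let
$$F(S):=-\min_{\nu\in\Delta_S}\Big\{\sum_{r=1}^B\beta_r\mathcal W(\nu,\mu_r)-\tau H(\nu)\Big\}.\tag{2}$$
For $e\notin S$, write $F(e\mid S):=F(S\cup\{e\})-F(S)$.

**Definition 3** (Monotonicity and restricted submodularity)**.** We call $F$ *monotone* if $F(L)\le F(T)$ whenever $L\subseteq T$. A monotone $F$ is *restricted $\gamma$-weakly submodular* for the budget $k$ if
$$\sum_{e\in S}F(e\mid L)\ \ge\ \gamma\big(F(L\cup S)-F(L)\big)\tag{3}$$
for all disjoint $L,S$ with $|L|+|S|\le k$.

Here $L$ is nonempty, as in the source paper's proof, because no distribution has empty support. Appendix C.2 treats $L=\emptyset$.

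## 3 PROPOSED APPROACH

**Our goal** Given $L\subseteq T$ and $e\notin T$, we want to show that $e$ is worth at least $\gamma$ times as much to $L$ as it is to $T$. Inequality (3) then follows by telescoping.

**Overview** We view feasible solutions as random vectors and apply two operations.

1. *Swap.* Sample independently from optimal solutions on $L$ and $T\cup\{e\}$. If the second sample selects $e$, exchange the two selected items. The exchange can be undone, so the sum of the entropies cannot fall.
2. *Mix.* Combine the new solution on $L\cup\{e\}$ with the old solution on $L$, with weights $\gamma$ and $1-\gamma$. The old solution never selects $e$, so the mixture has extra entropy, which pays for the swap.

### 3.1 The barycenter problem in terms of random variables

A *plan on $S$* is the law $P$ of a random vector $(X,Y)$, where $Y=(Y_1,\dots,Y_B)$, such that $X\in S$ and $Y_r\sim\mu_r$ for every $r$. Its *value* is
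$$J(P):=\lambda+\tau H(X)+\sum_{r=1}^B\beta_r\Big(\lambda H(X,Y_r)-\mathbb E\,C[X,Y_r]\Big).\tag{4}$$

**Lemma 4** (Plans)**.** For nonempty $S$, $F(S)$ is the maximum value of a plan on $S$.

In this form the shared marginal takes care of itself. However we alter $X$, all the pairs $(X,Y_r)$ still have the same first marginal.

### 3.2 Set theoretic characterization of $F$

**Theorem 5** (Monotonicity and weak submodularity)**.** The function $F$ is monotone, and
$$F(e\mid L)\ \ge\ \gamma\,F(e\mid T)\qquad\text{for all }\emptyset\ne L\subseteq T\subseteq D\text{ and }e\in D\setminus T.\tag{5}$$
Consequently, $F$ is restricted $\gamma$-weakly submodular for every budget $k$.

The last sentence is Theorem 5 of the source paper. Inequality (5) is not stated there, although it can also be extracted from that paper's estimates (73) and (74).

### 3.3 Marginal gains when the cost oscillation is small

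Theorems 6 and 7 of the source paper concern approximate search, and their hypotheses include $\delta=O(\epsilon)$. Under that hypothesis, both follow from another consequence of Lemma 4.

**Proposition 6** (Dependence on cardinality)**.** For all nonempty $S,T\subseteq D$,
$$\Big|F(T)-F(S)-(\lambda+\tau)\ln\frac{|T|}{|S|}\Big|\le\delta.\tag{6}$$

Their Theorem 6 asks for finite-dimensional features whose inner product approximates $F(e\mid S)$ to within $O(\epsilon+\eta)$, for a given $\eta>0$. By (6), the scalars $\zeta(S)=(\lambda+\tau)\ln(1+1/|S|)$ and $\sigma(e)=1$ have error at most $\delta$. Their Theorem 7 bounds the suboptimality of a retrieved set of size $k$, allowing an additive $O(\epsilon)$. By (6), every set of size $k$ is within $\delta$ of the best one. These features do not distinguish between items, so they establish the stated bounds without providing a useful index.

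## 4 CONCLUSION

Weak submodularity of the RSWB set function follows from one swap and one mixture. The argument keeps the ratio $\exp(-2\delta/(\lambda+\tau))$ for every cost matrix and budget, and needs no description of the optimal barycenter.

## REFERENCES

Martial Agueh and Guillaume Carlier. Barycenters in the Wasserstein space. *SIAM Journal on Mathematical Analysis*, 2011.

Anonymous. A Wasserstein barycenter index for efficient rank fusion. Submission to *ICLR*, 2027.

Prateek Chanda, Prayas Agrawal, Karthik S. Gurumoorthy, Ganesh Ramakrishnan, Bamdev Mishra, and Pratik Jawanpuria. UniPROT: Uniform prototype selection via partial optimal transport with submodular guarantees. arXiv:2604.10952, 2026.

Lénaïc Chizat. Doubly regularized entropic Wasserstein barycenters. *Foundations of Computational Mathematics*, 2025. Numbering follows arXiv:2303.11844.

Thomas M. Cover and Joy A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

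Marco Cuturi and Arnaud Doucet. Fast computation of Wasserstein barycenters. In *ICML*, 2014.

Abhimanyu Das and David Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In *ICML*, 2011.

Stephan Eckstein and Marcel Nutz. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. *SIAM Journal on Mathematical Analysis*, 2022. arXiv:2110.06798.

Ethan R. Elenberg, Rajiv Khanna, Alexandros G. Dimakis, and Sahand Negahban. Restricted strong convexity implies weak submodularity. arXiv:1612.00804, 2017.

Karthik S. Gurumoorthy, Pratik Jawanpuria, and Bamdev Mishra. SPOT: A framework for selection of prototypes using optimal transport. arXiv:2103.10159, 2021.

Keisuke Kawano, Satoshi Koide, and Keisuke Otaki. Partial Wasserstein covering. arXiv:2106.00886, 2021.

Alan Kuhnle, J. David Smith, Victoria G. Crawford, and My T. Thai. Fast maximization of non-submodular, monotonic functions on the integer lattice. arXiv:1805.06990, 2018.

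Benny Lehmann, Daniel Lehmann, and Noam Nisan. Combinatorial auctions with decreasing marginal utilities. *Games and Economic Behavior*, 2006.

Kazuo Murota. *Discrete Convex Analysis*. SIAM, 2003.

Lloyd S. Shapley. Complements and substitutes in the optimal assignment problem. RAND Research Memorandum RM-2240, 1958.

Cédric Villani. *Optimal Transport: Old and New*. Springer, 2009.

# Appendix

## A Limitations and Future Directions

We do not improve the ratio or claim that it is tight. The earlier proof also yields strict monotonicity and a ratio depending on $|L|$ and $|S|$, in its equations (73) and (75). These by-products are outside the theorem's statement, and we do not rederive them.

## B Related Works

**Optimal transport and subset selection** With one input distribution and no entropy, support selection is a facility location problem and hence submodular (Gurumoorthy et al., 2021). That work suggests sparse barycenters of several distributions as an extension. Kawano et al. (2021) and Chanda et al. (2026) prove submodularity for partial transport objectives. The problem studied here and the ratio $\gamma$ are due to Anonymous (2027), who bound single and joint gains separately in the manner of Elenberg et al. (2017).

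**Perturbing transport plans** Lemma 4 is the usual gluing construction (Villani, 2009). Eckstein et al. (2022) reroute the marginals of a coupling and control its entropy by data processing. Lemma 17 of the source paper does likewise, and charges $\delta$ per unit of moved mass, as we do. The entropy earned by putting a little mass on an unused point appears in the proof of Theorem 2.5 of Chizat (2025) and in estimate (73) of the source paper.

**Exchange arguments and diminishing returns** Recombining two optimal solutions is a classical route to substitutability in assignment and flow problems (see Shapley, 1958; Murota, 2003). Inequalities of the form (5) go back to Lehmann et al. (2006), and their implication (3) is known (Kuhnle et al., 2018, Proposition 1). Our contribution is the reversible swap between independent plans, together with the mixture that cancels its cost.

## C Proofs of All Technical Results

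### C.1 The main theorem

**Lemma 4** (Plans)**.** For nonempty $S$, $F(S)$ is the maximum value of a plan on $S$.

*Proof.* Together, (1) and (2) optimize over $\nu\in\Delta_S$ and couplings $\pi_r$ of $\nu$ with $\mu_r$. A plan supplies these as the laws of $X$ and $(X,Y_r)$. Conversely, every such family comes from a plan: draw $X\sim\nu$, then draw each $Y_r$ from $\pi_r[X,\cdot]/\nu[X]$. The objective in (1) at $\pi_r$ equals $\mathbb E\,C[X,Y_r]-\lambda H(X,Y_r)-\lambda$, which gives (4). The maximum exists because $J$ is continuous on the compact set of plans. □

**Theorem 5** (Monotonicity and weak submodularity)**.** The function $F$ is monotone and satisfies (5). Consequently, it satisfies (3) for every budget $k$.

*Proof.* If $L\subseteq T$, every plan on $L$ is a plan on $T$. So $F$ is monotone.

To prove (5), let $P$ and $Q$ be optimal plans on $L$ and $T\cup\{e\}$, respectively. Draw $(X,Y)\sim P$ and $(X',Y')\sim Q$ independently, and put $p:=\Pr(X'=e)$.

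*Swap.* Define
$$(U,U'):=\begin{cases}(X',X)&\text{if }X'=e,\\ (X,X')&\text{otherwise.}\end{cases}$$
The law $\widetilde P$ of $(U,Y)$ is a plan on $L\cup\{e\}$. Since $L\subseteq T$, the law $\widetilde Q$ of $(U',Y')$ is a plan on $T$. Since $e\notin L$, a swap occurred exactly when $U=e$, so $(U,U')$ and $(X,X')$ determine each other. Subadditivity and independence give
$$H(U,Y_r)+H(U',Y'_r)\ \ge\ H(U,Y_r,U',Y'_r)=H(X,Y_r,X',Y'_r)=H(X,Y_r)+H(X',Y'_r).$$
In the same way, $H(U)+H(U')\ge H(X)+H(X')$. For each $r$, the two costs change only when $X'=e$, and then by at most $\delta$ each. Hence
$$J(\widetilde P)+J(\widetilde Q)\ \ge\ J(P)+J(Q)-2\delta p.\tag{7}$$

*Mix.* The mixture $M:=\gamma\widetilde P+(1-\gamma)P$ is a plan on $L\cup\{e\}$. The concave function $\varphi(x)=-x\ln x$ satisfies
$$\varphi\big(\gamma x+(1-\gamma)y\big)\ \ge\ \gamma\varphi(x)+(1-\gamma)\varphi(y),$$
and when $y=0$ the left side exceeds the right by exactly $\gamma x\ln(1/\gamma)$. Outcomes with first coordinate $e$ have probability $0$ under $P$ and total probability $p$ under $\widetilde P$. Summing over outcomes, each entropy in $J(M)$ therefore exceeds the weighted average of its values under $\widetilde P$ and $P$ by at least $\gamma p\ln(1/\gamma)$.

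The entropies in (4) have total coefficient $\lambda+\tau$, and the other terms are affine in the plan. As $(\lambda+\tau)\ln(1/\gamma)=2\delta$, we obtain
$$J(M)\ \ge\ \gamma J(\widetilde P)+(1-\gamma)J(P)+2\delta\gamma p.\tag{8}$$

*Conclusion.* Applying (8) and then (7),
$$F(e\mid L)\ \ge\ J(M)-J(P)\ \ge\ \gamma\big(J(\widetilde P)-J(P)+2\delta p\big)\ \ge\ \gamma\big(J(Q)-J(\widetilde Q)\big)\ \ge\ \gamma F(e\mid T).$$
This is (5). Finally, if $S=\{e_1,\dots,e_s\}$ is disjoint from $L$, then
$$\sum_{i=1}^sF(e_i\mid L)\ \ge\ \gamma\sum_{i=1}^sF\big(e_i\mid L\cup\{e_1,\dots,e_{i-1}\}\big)=\gamma\big(F(L\cup S)-F(L)\big).\qquad\square$$

### C.2 The empty set

Read literally, (2) gives $F(\emptyset)=-\infty$. The left side of (3) is then $+\infty$ for $L=\emptyset$ and nonempty $S$, so the inequality is trivial.

Any sufficiently low finite value also works. Put $m:=\min_eF(\{e\})$ and choose $F(\emptyset)\le2m-F(D)$. Then $F(e\mid\emptyset)\ge F(D)-m\ge0$, while $F(e\mid T)\le F(D)-m$ for nonempty $T$. So monotonicity, (5) and (3) hold on all subsets.

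The convention $F(\emptyset)=0$, which the source paper uses to start its greedy algorithm, does not affect the first item chosen. It cannot be used in the theorem, however. For $C=0$ and $\lambda=0$ we have $F(S)=\tau\ln|S|$, and (3) would fail at $L=\emptyset$, $|S|=2$.

### C.3 Small cost oscillation

**Proposition 6** (Dependence on cardinality)**.** Inequality (6) holds for all nonempty $S,T\subseteq D$.

*Proof.* Every plan on $S$ has $H(X)\le\ln|S|$ and $H(X,Y_r)\le\ln|S|+H(\mu_r)$. All these bounds are attained when $X$ is uniform on $S$ and independent of $Y$. Every expected cost lies in $[c,c+\delta]$, where $c:=\min_{i,j}C[i,j]$. By Lemma 4,
$$F(S)-(\lambda+\tau)\ln|S|\in[\kappa-\delta,\kappa],\qquad\kappa:=\lambda-c+\lambda\sum_r\beta_rH(\mu_r).$$
This interval has length $\delta$ and does not depend on $S$, which proves (6). □
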